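# How Counterexamples Amplify Missing Answers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact learning with proper equivalence queries and a membership oracle that persistently withholds each answer with probability $p$. As usual in this model, counterexamples may depend on the past interaction. Suppose that a deterministic algorithm learns a class with $m$ reliable membership queries and $l$ equivalence queries. A theorem of Simon (STACS 2002) asserts that missing answers increase the expected cost by a factor of at most $(1+p)^m$. We show that this is false and give a replacement.

First, we present a simulation that increases the expected number of queries by a factor of at most $(1+p)^m e^{2\sqrt{pml}}$. Second, we construct a class on which every learner needs $2^{\Omega(m)}$ queries with high probability, although $(1+p)^m$ is polynomial in $m$. More generally, the worst-case expected number of queries is $2^{\Theta(\Phi)}$ with $\Phi=\min\{m,\,pm+\sqrt{pml}\}$, provided that $\Phi$ exceeds a large constant times $\log^2(2/p)+\log(m+l)$. Finally, for classes over $\{0,1\}^n$ with $n^\varepsilon\le m,l\le n^{1-\varepsilon}$, the largest $p$ that always permits a polynomial expected number of queries is $\Theta(\log^4(n)/(ml))$. For efficient learners with efficiently evaluable hypotheses, we also obtain polynomial expected time when $p\le 1/(2m^2l)$.

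## 1 Introduction

A teacher who is asked to label points of the learner's choosing will sometimes not know the label. Angluin and Slonim [3] modelled this by the incomplete membership oracle. It withholds the answer to each new question with probability $p$, and it never revises its decision. They showed that monotone DNF formulas remain polynomially learnable for every constant $p<1$. Bshouty and Eiron [5] extended this to $p=1-1/\mathrm{poly}$.

Simon [9] asked what can be guaranteed for an arbitrary concept class. Let $A$ be a learner that uses $m$ reliable membership queries and $l$ equivalence queries. Simon's *exhaustive search simulation* runs $A$ and pursues both labels whenever an answer is missing. Theorem 1 of [9] states that this multiplies the expected cost by at most $(1+p)^m$, so that $p=O(\log(n)/m)$ is always tolerable.¹ The proof treats the number of missing answers on the correct branch of the simulation as a binomial random variable. That step overlooks an interaction between the two oracles.

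*Example 1.* Suppose that the first query of $A$ is left unanswered. The branch with the wrong label happens to run first, and it queries $x_1,\dots,x_k$. The correct branch then issues an equivalence query with $k$ valid counterexamples, of which the $i$-th makes $A$ query $x_i$ next. The equivalence oracle has seen which $x_i$ were left unanswered and can choose accordingly. So the next answer on the correct branch is missing with probability $1-(1-p)^k$ instead of $p$.

We call this effect *steering*. We show that no learner can avoid it in general, and we determine its price. Let

$$\Phi=\Phi(m,l,p)=\min\{m,\ pm+\sqrt{pml}\}.$$

In Section 3, we give a simulation that withstands steering. It uses the hypotheses of $A$ to predict missing answers. For deterministic $A$, its expected number of queries is at most $(m+l+1)\,2^{3\Phi}$. Under the usual efficiency assumptions, it runs in polynomial expected time if $p\le 1/(2m^2l)$.

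In Section 4, we construct the class STEERED-ADDRESSING. For one choice of parameters, $l=O(m^2)$ and $p=O(\log(m)/m)$, yet every learner needs $2^{\Omega(m)}$ queries with probability $1-o(1)$. Hence no algorithm meets the bound in Theorem 1 of [9]. For general $m,l,p$, we prove a lower bound of $2^{\Omega(\Phi)-O(\log^2(2/p))}$ on the expected number of queries. Like the lower bounds in [9], ours require hypotheses to belong to the concept class.

In Section 5, we locate the critical value of $p$ for the expected number of queries. Over $\{0,1\}^n$, with $n^\varepsilon\le m,l\le n^{1-\varepsilon}$, it is $\Theta(\log^4(n)/(ml))$. At this rate, the expected number $pm$ of missing answers in a run of $A$ tends to zero.

The closest earlier lower bounds are Simon's. His bound for the class ADDRESSING of Maass and Turán [8] is superpolynomial when $pm=\omega(\log n)$, and his class PARITY-ADDRESSING has $pm=n^2$. Both bounds remain valid. Feldman and Shah [6] strengthened the separation between complete and incomplete membership oracles under cryptographic assumptions. We know of no earlier superpolynomial lower bound of this kind with $pm=O(\log n)$.

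Several of our tools are borrowed. Weighted copies of a simulated learner appear in Auer and Long [4], and searching in order of weight goes back to Levin [7]. Answering equivalence queries from labelled examples is due to Angluin [1]. Our class builds on the addressing idea of [8, 9]. It uses one-time authentication tags in the style of Wegman and Carter [10] to make certain membership queries useless, much as Angluin and Kharitonov [2] use signatures.

¹ All references are to the conference version of [9]. We have not checked the text of the journal version.

## 2 The Learning Model

We use the model of [9]. Let $C$ be a class of Boolean functions on a finite domain $X$, and let $f_*\in C$ be the target.

**Equivalence Queries (EQs)** The learner proposes some $h\in C$. It receives YES if $h=f_*$, and otherwise a point on which $h$ and $f_*$ differ.

**Membership Queries (MQs)** The learner names $x\in X$ and receives $f_*(x)$.

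**Incomplete Membership Queries (IMQs)** When $x$ is named for the first time, a coin is flipped. With probability $p$, the point becomes a *blind spot*, and every query at $x$ returns $*$. Otherwise every query at $x$ returns $f_*(x)$. Such an oracle is called *$p$-fallible*.

An *adversary* fixes the target in advance, possibly at random, and selects the counterexamples. It sees the past interaction but no future coin flips.

**Definition 1.** *A learner for $C$ is a possibly randomized algorithm that, against every adversary, stops with probability one, and does so only when $f_*$ is the unique member of $C$ consistent with the answers. Its expected number of queries is measured against the worst adversary. An $(m,l)$-learner is a deterministic learner that outputs the target after at most $m$ MQs and at most $l$ EQs.*

Throughout, $m,l\ge1$, $0<p<1$, and $\log$ has base 2. We use two Chernoff bounds for a sum $V$ of independent $0/1$ variables with mean $\mu$:

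$$\Pr[V<\mu/2]\le e^{-\mu/8},\qquad \Pr[V\ge s]\le 2^{-s}\quad\text{for } s\ge 6\mu. \tag{1}$$

We also use $1-x\ge4^{-x}$ for $0\le x\le1/2$.

## 3 Coping with Steered Queries

We begin with a lemma that replaces the binomial calculation.

**Lemma 1.** *Suppose that each coin of the IMQ-oracle is coloured red, coloured blue or left uncoloured before it is flipped, depending on the past. Let $F$ count the red coins, and let $F_*$ count those that create a blind spot. Let $K$ count the blue coins that create a blind spot, and let $R$ count the other blue coins. For $\nu\in\{1,2\}$ and $0<z\le1$ with $z^\nu>p$, put*

$$\lambda=1+(2^\nu-1)p,\qquad \rho=\frac{1-p}{1-pz^{-\nu}},\qquad N=2^{\nu F_*}\lambda^{-F}z^{-\nu K}\rho^{-R}.$$

*Then $E[N]=1$. This also holds conditionally on any initial history without coloured coins.*

*Proof.* A red coin multiplies the current value of $N$ by a factor with conditional mean $(p2^\nu+1-p)/\lambda=1$. For a blue coin, the mean is $pz^{-\nu}+(1-p)/\rho=1$. So $N$ is the final value of a martingale that starts at 1 and has at most $|X|$ steps. •

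Let $A$ be an $(m,l)$-learner. We may assume that it never repeats an MQ. We let it submit its output as one more EQ and stop only on YES. In an honest run, it then proposes at most $l+1$ hypotheses and receives at most $l$ counterexamples.

Steering can direct a branch only to blind spots that have already been discovered. So before a branch consults the EQ-oracle, we make it test its hypothesis on everything that any branch has queried. Each visible error yields a counterexample, and the correct branch receives at most $l$ of these. Errors at blind spots should therefore be rare.

The algorithm WEIGHTED-SEARCH has a parameter $z\in(p,1]$ and an integer parameter $b\ge0$. It keeps a global list called the *log*.

- An IMQ at $x$ with answer $a\in\{0,1,*\}$ appends $(x,a)$, the *IMQ-entry* of $x$. The entry is *blind* if $a=*$.
- A counterexample $y$ to $h$ from the EQ-oracle appends $(y,1-h(y))$.

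The algorithm also keeps a tree of simulations of $A$. Each node has a weight, a cursor into the log, and predictions for some blind spots. Children inherit the cursor and the predictions.

**Initialization** The log is empty. The tree is a single active node of weight 1.

**Main Loop** Select an active leaf of largest weight. Continue its simulation by the following rules until it branches or is aborted.

a) *$A$ asks MQ($x$).* If $x$ has no IMQ-entry, issue IMQ($x$). If the entry contains a label, pass it to $A$. Otherwise create two active children, which receive the labels 0 and 1. If the node has a prediction for $x$, the child that follows it gets the fraction $1/(1+z)$ of the weight, and the other gets $z/(1+z)$. If there is no prediction, each child gets half.

b) *$A$ asks EQ($h$).* Read the unread log entries in order.

- At a blind entry $(x,*)$, record the prediction $h(x)$, unless this is one of the first $b$ blind entries of the log.
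- At a labelled entry $(x,a)$ with $a\ne h(x)$, stop reading and pass $x$ to $A$ as a counterexample.
- If no unread entry remains, issue EQ($h$). On YES, stop the whole search. Otherwise read the entry just appended.

c) *$A$ exceeds its resource bounds or proposes a function outside $C$.* Abort the simulation and deactivate the leaf.

The *correct path* is the path on which all guessed labels are right. Its simulation is an honest run of $A$ and is never aborted. Since the tree is finite, the search ends with YES.

**Lemma 2.** *As long as every selected leaf has had weight at least $W$, at most $m/W$ IMQs and $(l+1)/W$ EQs have been issued, and at most $(m+1)/W$ nodes have been selected.*

*Proof.* The weights in an antichain of the tree sum to at most 1. Hence an antichain contains at most $1/W$ selected nodes. For each $j$, the nodes that handle the $j$-th MQ of $A$ form an antichain. So do the nodes that handle its $j$-th hypothesis, and the nodes of depth $j$. Each query of $A$ causes at most one real query, and the depth is at most $m$. •

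For statements about time, we call $A$ *$t$-efficient* if the following hold: it has known resource bounds, it runs in time $t$, points have length at most $t$, and its hypotheses can be evaluated and checked for membership in $C$ in time $t$. Define

$$\Gamma=\min\left\{2^m,\ (1+p)^m e^{2\sqrt{pml}}\right\}\le 2^{3\Phi}.$$

**Theorem 1.** *Let $A$ be an $(m,l)$-learner for $C$. With suitable parameters, WEIGHTED-SEARCH learns $C$ from EQs and $p$-fallible IMQs within each of the following bounds.*

1. *The expected number of queries is at most $(m+l+1)\,\Gamma$.*
2. *For any given $b\ge1$, the expected number of queries is at most $(m+l+1)\,2^b\left(1+(pm2^b)^b\,\Gamma\right)$.*
3. *If $p\le1/(2m^2l)$ and $A$ is $t$-efficient, the expected number of queries is $O(m+l)$ and the expected time is polynomial in $t$, $m$ and $l$.*

*Proof.* Fix the target. Let $W$ be the weight of the last node on the correct path when the search stops. Weights decrease along this path, and a heaviest leaf is always selected. So every selected leaf had weight at least $W$. By Lemma 2, there are at most $(m+l+1)/W$ queries. It remains to bound the moments of $1/W$.

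*The reference run.* Run $A$ with all MQs answered by $f_*$, and let $h_0$ be its first hypothesis. Process the log entries in order. If entry $i$ carries a label that contradicts $h_{i-1}$, give its point to $A$ as a counterexample and let $h_i$ be the next hypothesis. Otherwise put $h_i=h_{i-1}$. Let $Z_i$ be the set of MQ-points asked before $h_i$ is proposed, and put $Z_{-1}=\emptyset$.

Both $h_i$ and $Z_i$ depend only on $f_*$ and the first $i$ entries. The simulation on the correct path is an initial part of this run.

An MQ at $x\in Z_j\setminus Z_{j-1}$ is *old* if the IMQ-entry of $x$ is among the first $j$ entries. Otherwise it is *new*. Let $J$ be the number of old MQs.

*The colouring.* Consider the coin that creates entry $i$, at the point $x$. If fewer than $b$ blind entries precede it, leave it uncoloured. Otherwise colour it

- red if $x\in Z_{i-1}$,
- blue if $x\notin Z_{i-1}$ and $h_{i-1}(x)\ne f_*(x)$.

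All other coins are uncoloured. Each colour is determined before the flip. Red coins belong to new MQs, so $F+J\le m$. A blue coin that yields a label gives the reference run a counterexample, so $R\le l$.

Consider a branching on the correct path, at a blind spot $x$ with entry $i$. There are three cases.

- The entry is among the first $b$ blind entries. Then the weight is halved.
- It is not among them, and the MQ is new. Then there is no prediction, the weight is halved, and the coin is red.
- It is not among them, and the MQ is old. Then the prediction is $h_{i-1}(x)$, and $x\notin Z_{i-1}$. The weight is multiplied by $z/(1+z)$ if the coin is blue, and by $1/(1+z)$ otherwise.

Thus $1/W\le 2^{b+F_*}(1+z)^Jz^{-K}$. If $p<z^\nu$, then $\lambda\le(1+z)^\nu$ and $\rho\ge1$. Therefore

$$W^{-\nu}\le 2^{\nu b}N\lambda^F(1+z)^{\nu J}\rho^R\le 2^{\nu b}N\,(1+z)^{\nu m}\rho^l. \tag{2}$$

*Part 1.* Take $b=0$ and $\nu=1$. By (2) and Lemma 1, it suffices to find $z$ with $(1+z)^m\rho^l\le\Gamma$. The choice $z=1$ gives $2^m$. Let $s=\sqrt{pl/m}$. If $p+s\le1$, the choice $z=p+s$ gives $\rho\le1+p/s$, and hence

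$$(1+z)^m\rho^l\le(1+p)^me^{sm+pl/s}=(1+p)^me^{2\sqrt{pml}}.$$

If $p+s>1$, then $2^m\le(1+p)^me^{sm}$, so $\Gamma=2^m$.

*Part 2.* Use the same $z$. Let $H$ be the event that the log acquires $b$ blind entries. Until this happens, all branchings are even and each path has fewer than $b$ of them. So all weights are at least $2^{-b}$.

By Lemma 2, $H$ requires $b$ blind spots among the first $m2^b$ IMQs. Hence $\Pr[H]\le(pm2^b)^b$. If $H$ fails, then $1/W\le2^b$. By (2) and the conditional form of Lemma 1, $E[1/W\mid H]\le2^b\Gamma$. The bound follows.

*Part 3.* Take $b=0$, $\nu=2$ and $z=1/m$. Then $\rho^l\le(1-\frac1{2l})^{-l}\le2$, so (2) gives $E[W^{-2}]\le2e^2$. By Lemma 2, the log and the tree have size $O((m+l)/W)$. Selecting and processing one node therefore takes time $\mathrm{poly}(t,m,l)/W$. The total time is $\mathrm{poly}(t,m,l)/W^2$. •

## 4 Inherent Vulnerability to Steering

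We now construct a class that forces every learner through the following course of events. A few missing answers hide a short address. The learner must then search a large pool of points, and this search exposes many blind spots. Finally, a counterexample discloses the target everywhere in the pool except on a set that the adversary chooses. The adversary chooses a set of exposed blind spots.

### 4.1 The Class STEERED-ADDRESSING

The class has positive integer parameters $r,w,L$ with $w\ge16r$. The address will be a linear function of $w$ bits.

**Lemma 3.** *There is an $r\times w$ matrix $G$ over $\mathbb F_2$, computable in time $\mathrm{poly}(2^r,w)$, with the following property. If each column is selected independently with probability $p$, the selected columns span $\mathbb F_2^r$ with probability at least*

$$\max\{p^r,\ 1-2^re^{-pw/4}\}.$$

*Proof.* For a uniformly random matrix and a fixed $y\ne0$, the vector $y^{\top}G$ has weight below $w/4$ with probability at most $e^{-w/16}$, by (1). Since $2^re^{-w/16}<1$, there is a matrix for which all these weights are at least $w/4$. The method of conditional expectations finds one.

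This matrix has rank $r$, and a fixed column basis is selected with probability $p^r$. Also, the selected columns fail to span only if they miss the support of some $y^{\top}G$ with $y\ne0$. This has probability at most $2^r(1-p)^{w/4}$. •

The *pool* is $\Pi=\{0,1\}^r\times\{1,\dots,w\}$. Its $M=2^rw$ elements are called *cells*. The cells with first component $\beta$ form the *block* $\Pi_\beta$.

Put $q=(M+1)^{w+L}$, so that $q\ge4^w$. We encode a set $V$ of at most $w+L$ cells by an integer $\langle V\rangle\in[0,q)$, listing its cells in order as nonzero digits in base $M+1$. This encoding is injective, and $\langle\emptyset\rangle=0$.

The domain $X$ has four disjoint parts:

- the *address points* $a_1,\dots,a_w$;
- the cells;
- the *keys* $(\beta,V)$, where $\beta\in\{0,1\}^r$ and $V\subseteq\Pi_\beta$;
- the *hints* $(S,D,\tau)$, where $S,D\subseteq\Pi$, $|S|\le w$, $|D|\le L$ and $\tau\in\mathbb Z_{q^2}$.

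Thus $\log|X|=O((w+L)\log M)$.

Let $v\in\{0,1\}^w$, and let $P\subseteq\Pi$ with $|P|\le L$. The *plain concept* $g_{v,P}$ has the following positive points: the $a_i$ with $v_i=1$, the cells in $P$, and the single key $(Gv,\,P\cap\Pi_{Gv})$. For $c\in\mathbb Z_{q^2}$, the *hinted concept* $f_{v,P,c}$ has these positive points and also the hints

$$\big(S,\ P\setminus S,\ c+\langle S\rangle\langle P\rangle\big)\qquad\text{for all } S\subseteq\Pi\text{ with }|S|\le w.$$

STEERED-ADDRESSING$(r,w,L)$ consists of all plain and all hinted concepts.

**Lemma 4.** *STEERED-ADDRESSING$(r,w,L)$ has a $(3w,L+1)$-learner that is $\mathrm{poly}(2^r,w,L)$-efficient.*

*Proof.* Read $v$ with $w$ MQs, and read the block $\Pi_{Gv}$ with $w$ more. Let $P'$ be the set of positive cells found. Ask EQ($g_{v,P'}$) repeatedly. This hypothesis is right on all address points and keys. So a counterexample is either a cell of $P\setminus P'$ or a positive hint.

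A cell is added to $P'$, which happens at most $L$ times. Given a hint $(S,D,\tau)$, read $S$ with at most $w$ MQs. This determines $P=D\cup(P\cap S)$ and $c=\tau-\langle S\rangle\langle P\rangle$. •

### 4.2 The Adversary

The adversary has parameters $\theta>0$ and $\eta\ge0$, both at most $1/2$, such that

$$\xi:=(1-\theta)(1-\eta)\ge1/2.$$

It draws $v$ and $c$ uniformly and puts $\alpha=Gv$. It puts each cell into a set $P_0$ with probability $\theta$, and each cell of $\Pi_\alpha$ into a set $P_1$ with probability $\eta$. All these choices are independent. Let $P=P_0\cup P_1$.

If $|P|>L$, the adversary uses an arbitrary target and arbitrary honest answers. We will count no queries in that case. Otherwise the target is $f_{v,P,c}$, and a hypothesis $h$ is answered by the first rule that applies.

1. If the key of $h$ differs from that of the target, return the key of $h$.
2. If $h=f_{v',P',c'}$ with $P'\ne P$, return the hint $(\emptyset,P',c')$.
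3. If $h$ is plain, return the positive hint whose first component consists of the first $w$ blind cells discovered outside $\Pi_\alpha$. If fewer have been discovered, use all of them.
4. Otherwise give any honest answer.

These answers are honest and use only past coin flips.

For the analysis, fix the learner's internal coins. Flip all coins of the IMQ-oracle in advance, and let $B\subseteq X$ be the set of blind spots. The address is *hidden* if the columns of $G$ at blind address points span $\mathbb F_2^r$. Let $Q$ be the number of queries. Fix an integer $1\le T\le2^w$, and put $u=\lceil4w/p\rceil\le5w/p$.

The *rehearsal* is the following imaginary run of the learner. Points of $B$ get the answer $*$. The remaining address points are answered according to $v$, the remaining cells according to $P_0$, and the remaining keys and hints by 0. Each EQ is answered by the key of its hypothesis. The rehearsal ends as soon as one of the following happens:

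- $2w$ different blind cells have been seen;
- $u$ different cells have been queried;
- $T$ queries have been asked;
- the learner stops.

Let $U$ be the set of cells queried in the rehearsal. If $2w$ blind cells were seen, let $S$ consist of the first $w$ of them outside $\Pi_\alpha$. Otherwise put $S=\emptyset$. Write

$$D=P\setminus S,\qquad Y=P\cap S=P_0\cap S.$$

Call $Y'\subseteq S$ *admissible* if $|D|+|Y'|\le L$.

Neither $S$ nor $P$ depends on $c$. We may therefore generate $c$ by drawing an independent uniform $\tau\in\mathbb Z_{q^2}$ and putting $c=\tau-\langle S\rangle\langle P\rangle$. For admissible $Y'$, define

$$f_{Y'}=f_{v,\ D\cup Y',\ \tau-\langle S\rangle\langle D\cup Y'\rangle}.$$

If $Y$ is admissible, the target is $f_Y$. A hint $(S',D',\tau')$ can be positive for $f_{Y'}$ only if

$$\tau'-\tau\equiv\big(\langle S'\rangle-\langle S\rangle\big)\langle D\cup Y'\rangle\pmod{q^2}. \tag{3}$$

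Let $\omega=(B,v,P_1,P_0\setminus S,\tau)$. The rehearsal and $S$ depend only on $B$, $v$ and $P_0\setminus B$, and we have $S\subseteq B$. So $\omega$ determines the rehearsal, $S$, $D$ and the key $(\alpha,P\cap\Pi_\alpha)$. For the same reason, *given $\omega$, each cell of $S$ belongs to $Y$ independently with probability $\theta$.*

We call $\omega$ *good* if it has the following properties.

- **(G1)** If $|U|=u$, then $U$ contains $2w$ blind cells.
- **(G2)** $|U\cap\Pi_\alpha|\le w/8$.
- **(G3)** $P_1\cap U=\emptyset$.
- **(G4)** In the rehearsal, $(\alpha,P\cap\Pi_\alpha)$ is neither queried nor the key of a hypothesis.
- **(G5)** No hint queried in the rehearsal is positive for any $f_{Y'}$ with $Y'$ admissible.

**Lemma 5.** *Suppose that $p2^r\ge40$ and $T\xi^{7w/8}\le1$. Conditionally on the address being hidden, $\omega$ is good with probability at least*

$$\left(1-e^{-w/2}\right)\left(1-\frac{40}{p2^r}\right)(1-\eta)^{w/8}\left(1-T\xi^{7w/8}\right)\left(1-4^{-w}\right).$$

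*Proof.* We bound the probability of each property given the preceding ones.

(G1) Whether the address is hidden depends only on the coins at address points. The coins at successive new cells are independent of these and of each other. Since $up\ge4w$, (1) shows that (G1) fails with probability at most $e^{-w/2}$.

(G2) Condition on $B$ and on the transcript of the rehearsal. The blind bits of $v$ are still uniform, so $\alpha$ is uniform. Hence $E|U\cap\Pi_\alpha|\le u/2^r$. By Markov's inequality, (G2) fails with probability at most $40/(p2^r)$.

(G3) Condition also on $\alpha$. The rehearsal does not use $P_1$. By (G2), property (G3) has probability at least $(1-\eta)^{w/8}$.

(G4) The conditioning so far does not affect $P_0\setminus U$ or $P_1\setminus U$. So each cell of $\Pi_\alpha\setminus U$ lies outside $P$ independently with probability $\xi\ge1/2$. There are at least $7w/8$ such cells. Any given key therefore equals $(\alpha,P\cap\Pi_\alpha)$ with probability at most $\xi^{7w/8}$. The rehearsal involves at most $T$ keys.

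(G5) By (3), each pair of a queried hint and an admissible set excludes at most one value of $\tau$. So (G5) fails with probability at most $T2^w/q^2\le4^{-w}$. •

**Lemma 6.** *Fix a good $\omega$, and regard $Q$ as a function of the admissible set $Y$.*

1. *If $S=\emptyset$ and $Y=\emptyset$ is admissible, then $Q\ge T$.*
2. *If $|S|=w$, then for each $j\ge0$ at most $j+1$ admissible sets $Y$ have $Q\le j$.*

*Proof.* By (G3), (G4), (G5) and rule 1, the real run with target $f_Y$ begins with the rehearsal. The learner cannot stop on the basis of these answers, because $g_{v,D\cup Y}$ is consistent with them too. If $S=\emptyset$, then by (G1) the rehearsal must have ended after $T$ queries. This proves the first claim.

Now let $|S|=w$. We check that each later query has a *default answer*, which is the real answer for all admissible $Y$ with at most one exception.

- A point of $B$ gets $*$. This covers all cells of $S$.
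- Address points, cells outside $S$ and keys have labels that do not depend on $Y$. For keys, this holds because $S\cap\Pi_\alpha=\emptyset$.
- A hint $(S,D',\tau')$ is positive exactly when $D'=D$ and $\tau'=\tau$, whatever $Y$ is.
- A hint $(S',D',\tau')$ with $S'\ne S$ has default label 0. If two distinct sets $Y,Y'$ satisfied (3), then $q^2$ would divide $(\langle S'\rangle-\langle S\rangle)(\langle D\cup Y\rangle-\langle D\cup Y'\rangle)$. But this integer is nonzero and has absolute value below $q^2$.
- A hypothesis with the wrong key is answered by that key.
- A plain hypothesis with the right key is answered by $(S,D,\tau)$.
- A hypothesis $f_{v',P',c'}$ with the right key is answered by $(\emptyset,P',c')$, unless $P'=D\cup Y$.

Continue the rehearsal with default answers. The first $j$ queries of this run have at most $j$ exceptional sets in total. For every other admissible $Y$, the real run agrees with the default run on these queries. If the learner stops by then, it has identified the target, so there is at most one such $Y$. •

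### 4.3 Two Lower Bounds

The first bound lies in the range where Theorem 1 of [9] promises a polynomial learner.

**Theorem 2.** *Let $w=2^r$ be sufficiently large, and let $p=8\ln(w)/w$. The class STEERED-ADDRESSING$(r,w,w^2)$ has a $\mathrm{poly}(w)$-efficient $(m,l)$-learner with $m=3w$ and $l=w^2+1$, and $(1+p)^m\le w^{24}$. There is an adversary against which every learner with EQs and $p$-fallible IMQs asks at least $2^{w/2}$ queries with probability $1-O(1/\log w)$.*

*Proof.* The efficient learner comes from Lemma 4, and $(1+p)^m\le e^{pm}=w^{24}$.

Take $\theta=1/2$, $\eta=0$ and $T=2^{w/2}$. Since $L=M$, every $Y\subseteq S$ is admissible. By Lemma 3, the address is hidden with probability at least $1-1/w$. We have $40/(p2^r)=5/\ln w$ and $T\xi^{7w/8}=2^{-3w/8}$. By Lemma 5, $\omega$ is good with probability $1-O(1/\log w)$.

Given a good $\omega$, the set $Y$ is uniform among the subsets of $S$. Lemma 6 yields $\Pr[Q<T\mid\omega]\le T/2^w=2^{-w/2}$. •

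To meet the normalization used in [9], take the largest $w$ for which the domain fits into $\{0,1\}^n$, and let all concepts vanish on the unused points. Then $w=n^{1/2-o(1)}$ and $p\le24\log(n)/m$, while $2^{n^{1/2-o(1)}}$ queries are needed.

The argument of [9] does work if each counterexample is a function of the target and the hypothesis alone. The points queried on the correct branch are then independent of the coins. So Theorem 2 also separates such adversaries from those that observe the past answers.

The second bound covers all parameters. Here the pool is sparse, and the planted set $P_1$ makes the key hard to guess.

**Theorem 3.** *There are constants $c_0,c_1>0$ such that, for all $m,l,p$, some class has the following properties.*

1. *Its domain satisfies $\log|X|=O((m+l)\log(2m/p))$.*
2. *It has a $\mathrm{poly}(m,l,1/p)$-efficient $(m,l)$-learner.*
3. *Every learner with EQs and $p$-fallible IMQs has an expected number of queries of at least $2^{c_0\Phi-c_1\log^2(2/p)}$.*

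*Proof.* If $l\le pm$, then $\Phi\le2pm$, and we use ADDRESSING$_m$. It has $m+2^m$ points and is learnable with $m$ MQs. By Lemma 2 of [9], it requires an expected number of at least $(1+p)^m/2\ge2^{pm-1}$ queries.

Now let $l>pm$. Put

$$\Phi_0=\min\{m,\sqrt{pml}\},\qquad k=\lfloor\Phi_0/400\rfloor,\qquad r=\lceil\log(80/p)\rceil.$$

Then $\Phi/2\le\Phi_0\le l$, $\ 80\le p2^r<160$, and $7\le r\le8\log(2/p)$. If $k<r$, then $\Phi\le800r$. The claimed bound is then at most 1 for large $c_1$, and any class with two concepts will do. So assume $k\ge r$.

We use STEERED-ADDRESSING$(r,w,L)$ and its adversary with

$$w=\lfloor m/3\rfloor,\quad L=l-1,\quad\theta=(2k/w)^2,\quad\eta=k/w,\quad T=2^k.$$

Then $w\ge m/4\ge100k$ and $L\ge l/2\ge200k$. In particular, $w\ge16r$ and $\xi\ge1/2$. The first two properties follow from Section 4.1.

*Good outcomes.* We have $(1-\eta)^{w/8}\ge2^{-k/4}$ and $T\xi^{7w/8}\le2^ke^{-7k/8}\le1/2$. By Lemma 5, given a hidden address, $\omega$ is good with probability at least $2^{-k/4}/5$.

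*Admissibility.* The variable $|P_0|+|P_1|$ is independent of $B$ and is a sum of independent $0/1$ variables. Since

$$\theta M=\frac{4k^22^r}{w}\le\frac{2560\,k^2}{pm}\le0.016\,l\le\frac L{30},$$

its mean $\theta M+k$ is at most $L/25$. By (1), it exceeds $L-k$ with probability at most $2^{-(L-k)}\le2^{-k/4}/10$. The address is hidden with probability at least $p^r$, so

$$\Pr\big[\omega\text{ is good and }|D|\le L-k\big]\ge\tfrac1{10}\,p^r2^{-k/4}. \tag{4}$$

*The cost of such an outcome.* Fix $\omega$ as in (4). If $S=\emptyset$, then $Q\ge2^k$ by Lemma 6. Otherwise all $\binom wk$ subsets of $S$ of size $k$ are admissible. By Lemma 6, the $i$-th smallest of their values of $Q$ is at least $i-1$. These values therefore sum to at least $\frac14\binom wk^2$. Using $\binom wk\ge(w/k)^k$, we obtain

$$E[Q\mid\omega]\ge\frac14\binom wk^2\theta^k(1-\theta)^{w-k}\ge\frac14\cdot4^k\cdot4^{-4k^2/w}\ge\frac{2^k}4.$$

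Together with (4), this gives $E[Q]\ge p^r2^{3k/4}/40$. Finally, $k\ge\Phi/800-1$ and $r\log(1/p)\le8\log^2(2/p)$. •

## 5 The Critical Value Revisited

Let $Q^*(m,l,p)$ be the supremum, over all classes with an $(m,l)$-learner, of the optimal expected number of EQs and $p$-fallible IMQs. Theorems 1 and 3 give

$$2^{c_0\Phi-c_1\log^2(2/p)}\le Q^*(m,l,p)\le(m+l+1)\,2^{3\Phi}.$$

**Corollary 1.** *If $\Phi$ is at least a sufficiently large constant times $\log^2(2/p)+\log(m+l)$, then*

$$\log Q^*(m,l,p)=\Theta\big(\min\{m,\ pm+\sqrt{pml}\}\big).$$

The term $\log^2(2/p)$ in the lower bound pays for the unlikely event that the address is hidden. Part 2 of Theorem 1 gains a corresponding factor, because the first few blind spots are themselves unlikely. This determines the critical value up to a constant factor.

**Theorem 4.** *For each $0<\varepsilon\le1/2$ there are constants $\gamma_1,\gamma_2>0$ such that the following holds for all large $n$ and all $n^\varepsilon\le m,l\le n^{1-\varepsilon}$.*

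1. *If $p\le\gamma_1\log^4(n)/(ml)$, every class with an $(m,l)$-learner can be learned with an expected number of $O((m+l)n^{\varepsilon/4})$ EQs and $p$-fallible IMQs.*
2. *If $p\ge\gamma_2\log^4(n)/(ml)$, some class over $\{0,1\}^n$ has a $\mathrm{poly}(n)$-efficient $(m,l)$-learner but requires an expected number of at least $n^{\log n}$ EQs and $p$-fallible IMQs.*

*Proof.* 1. Take $\gamma_1=(\varepsilon^2/27)^2$ and $b=\lfloor(\varepsilon/4)\log n\rfloor$. For large $n$, we have $pm2^b\le n^{-\varepsilon/2}$, and hence

$$(pm2^b)^b\le2^{-(\varepsilon^2/9)\log^2n}.$$

On the other hand,

$$\Gamma\le e^{1+2\sqrt{\gamma_1}\log^2n}\le e\cdot2^{(\varepsilon^2/9)\log^2n}.$$

Part 2 of Theorem 1 now gives at most $(1+e)(m+l+1)n^{\varepsilon/4}$ expected queries.

2\. Take $\gamma_2=((9c_1+1)/c_0)^2$. For large $n$, we have $\log(2/p)\le3\log n$ and $\Phi\ge\sqrt{\gamma_2}\log^2n$. So the class of Theorem 3 requires at least $2^{\log^2n}$ expected queries. Its domain satisfies $\log|X|=O(n^{1-\varepsilon}\log n)$ and can be padded to $\{0,1\}^n$. •

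## 6 Open Problems

Theorem 4 concerns the number of queries. We proved polynomial expected time only for $p\le1/(2m^2l)$, because every branch may have to read the whole log. Is the critical value for time really smaller than the one for queries?

Our lower bounds use proper equivalence queries. It would be interesting to know how much steering can cost an efficient learner that may propose arbitrary circuits. We also do not know whether the effect is unavoidable for any familiar concept class.
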